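# The Price of Valid Intervals in Multi-linear Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-linear Gaussian processes (MLGP), whose kernel is a Kronecker product, were proposed to supply the confidence intervals that low-rank tensor regression lacks. We determine how narrow these intervals can be if they must have correct frequentist coverage for every linear functional, however the kernel is learned. The setting is a balanced orthogonal design with Gaussian noise of known variance and a generic order-$M$ tensor of Tucker rank $(r,\dots,r)$. The sample size, and then the largest dimension, tend to infinity.

Relative to the best unrestricted kernel, an MLGP must inflate the total posterior variance by a factor of at least $r^{M-2}-(M-1)/2$, and an explicit kernel attains $r^{M-2}$. For sums of arbitrarily many multi-linear kernels, the best factor is $r^{\lfloor M/2\rfloor-1}$, up to constants depending on $M$. Sums therefore repair the model, within a constant, at order three and at no higher order. For suitable tensors, variance lower bounds of the same orders hold at every sample size, even if the common noise variance is tuned.

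## 1 Introduction

Many prediction problems consist of tasks arranged along several axes, such as location, season and measured variable. Low-rank tensor regression shares information along all of these axes, but on its own it returns only point predictions.

Yu, Li and Liu (2017) introduced a probabilistic counterpart, the multi-linear Gaussian process (MLGP). It places a Kronecker-product prior on the parameter tensor, learns the factors from the data, and reads confidence intervals off the posterior. Their learning curve describes the average posterior variance, which is the error that the model reports for itself.

That report is correct if the tensor was drawn from the prior. In tensor regression the tensor is fixed and the prior is fitted to it, so the report can be too optimistic. One could try to improve the method with larger kernel ranks, another fitting criterion, an inflated noise variance, or a sum of Kronecker products. How far can such improvements go?

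In this paper we answer the question for balanced orthogonal designs. Let the tensor be generic of order $M$ and Tucker rank $(r,\dots,r)$, with largest dimension $T_1$. Require asymptotically correct coverage for every linear functional. With $n$ examples per task and known noise variance $\sigma^2$, the smallest total posterior variance is as follows, for large $T_1$ and up to constants depending on $M$.

| Kernel | Smallest valid posterior variance |
|---|---|
| Unrestricted | $T_1\,r\,\sigma^2/n$ |
| Sum of multi-linear kernels | $T_1\,r^{\lfloor M/2\rfloor}\,\sigma^2/n$ |
| One multi-linear kernel | $T_1\,r^{M-1}\,\sigma^2/n$ |

We prove both an upper and a lower bound for each row. For the last row, the leading constants also agree as $r$ grows. For the middle row, we obtain bounds for every tensor of this Tucker rank in terms of the ranks of its unfoldings.

Our question differs from the usual study of Bayesian coverage. Szabó, van der Vaart and van Zanten (2015) and Hadji and Szabó (2021) analyze particular ways of tuning a Gaussian prior. Xia, Zhang and Zhou (2022) derive frequentist inference directly from low-rank tensor estimators, and Saiapin and Batselier (2026) evaluate Laplace approximations for tensor networks empirically. Our lower bounds apply to every way of choosing the kernel, because the obstruction lies in its algebraic form. We know of no earlier bounds of this kind for multi-linear kernels.

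## 2 Tensor Regression and Its Intervals

### 2.1 The Regression Model

Let $W\in\mathbb R^{T_1\times\cdots\times T_M}$ with $M\ge2$. Mode 1 indexes features and the other modes index tasks. Every task has $n$ examples, a design satisfying $X_t^\top X_t=nI$, and independent $N(0,\sigma^2)$ noise. The task-wise least squares estimates form a sufficient statistic
$$Y=W+\varepsilon Z,\qquad \varepsilon^2=\sigma^2/n, \tag{1}$$
where $Z$ has independent standard normal entries. Model (1) is symmetric in the modes, so we assume $T_1\ge T_m\ge r$ for all $m$. We identify tensors with vectors and put
$$\Delta=\sum_{m=1}^M(T_m-r).$$

Let $\mathcal M$ be the set of tensors of Tucker rank exactly $(r,\dots,r)$, and let $\overline{\mathcal M}$ be the set with all Tucker ranks at most $r$. A statement holds for *generic* $W$ if it holds for all orthonormal factors and all cores outside a Lebesgue-null set.

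For a set $J$ of modes, $W_{(J)}$ is the unfolding whose rows are indexed by those modes, and $r_J$ is its rank. Thus $r_\emptyset=1$. Let $U_m$ and $L_m$ be the column and row spaces of $W_{(m)}$. Define
$$E_0=U_1\otimes\cdots\otimes U_M,\qquad E_m=\mathbb R^{T_m}\otimes L_m,$$
with $\mathbb R^{T_m}$ in position $m$. Each of these linear spaces contains $W$ and lies in $\overline{\mathcal M}$. Their sum is the tangent space of $\mathcal M$ (Koch and Lubich, 2010), which has the orthogonal decomposition
$$E(W)=E_0\oplus\bigoplus_{m=1}^M\big(U_m^\perp\otimes L_m\big),\qquad \dim E(W)=r^M+r\Delta. \tag{2}$$

### 2.2 Three Classes of Gaussian Processes

Under the prior $W\sim N(0,K)$ and a working noise level $s>0$ in (1), the posterior has mean $SY$ and covariance $C$, where
$$S=K(K+s^2I)^{-1},\qquad C=s^2S.$$
We call $S$ the smoother. We compare three classes of kernels:

- $\mathcal K_\otimes$ consists of the products $K_1\otimes\cdots\otimes K_M$ of positive semidefinite factors of any rank. This is the MLGP class.
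- $\mathcal K_\Sigma$ consists of all finite sums of members of $\mathcal K_\otimes$.
- $\mathcal K_{\rm all}$ consists of all positive semidefinite matrices.

A *rule* chooses $K$ from the data in any measurable way, possibly at random. It may know $r$ and $\varepsilon$. Unless stated otherwise, it uses the true noise level $s=\varepsilon$.

### 2.3 Coverage and Its Price

Write $g(x)=2\Phi(x)-1$, and let $z\approx1.96$ solve $g(z)=0.95$. The posterior interval for $\langle a,W\rangle$ is
$$\mathrm{CI}(a)=\langle a,SY\rangle\pm z\sqrt{a^\top Ca}.$$
Such functionals include the noise-free prediction for one task and weighted sums of predictions across tasks.

A rule is *valid* if, for every $a$ and every compact $B\subset\mathcal M$,
$$\liminf_{\varepsilon\to0}\ \inf_{W\in B}\ \mathbb P_W\big(\langle a,W\rangle\in\mathrm{CI}(a)\big)\ge0.95. \tag{3}$$
Coverage is required for each functional separately.

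For isotropic test inputs, $\operatorname{tr}C$ is the average posterior variance summed over tasks. It is the sum of the Bayes errors in the learning curve of Yu, Li and Liu. The *price* of a kernel class at $W$ is
$$\mathsf P(W)=\inf_{\text{valid rules}}\ \liminf_{\varepsilon\to0}\ \varepsilon^{-2}\,\mathbb E_W\operatorname{tr}C .$$
Thus $\mathsf P(W)\sigma^2/n$ is the lowest learning curve that the class can validly report.

### 2.4 Theoretical Analysis

We begin with the original MLGP, in which the kernel factors have low rank.

**Proposition 2.1.** *Suppose a rule uses $s=\varepsilon$ and $K\in\mathcal K_\otimes$ with $\operatorname{rank}K_1\le R_1$. For every $\varepsilon>0$, there are $W\in\mathcal M$ and an entry of $W$ whose interval has coverage at most $2.3\sqrt{R_1/T_1}$.*

*Proof.* Start from any multiple of $\sum_{i\le r}e_i^{\otimes M}$. Add independent $N(0,\varepsilon^2)$ variables to the entries $(p,i,\dots,i)$ with $p\le T_1$ and $i\le r$. The resulting $W$ lies in $\mathcal M$ almost surely.

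Given $Y$, each of these entries is normal with variance $\varepsilon^2/2$. If $a$ selects the entry, its conditional coverage is therefore at most
$$g\big(z\sqrt{2a^\top Sa}\big)\le2.3\sqrt{a^\top Sa}.$$
Let $\Pi$ project onto the range of $K_1$. Then $S\preceq\Pi\otimes I$, so the average of $a^\top Sa$ over these entries is at most $R_1/T_1$. Jensen's inequality bounds the average coverage by $2.3\sqrt{R_1/T_1}$. ∎

The next theorem gives the cost of restoring coverage.

**Theorem 2.2.** *In model (1), let $W\in\mathcal M$.*

*(a) For unrestricted kernels, $\mathsf P_{\rm all}(W)=r^M+r\Delta$.*

*(b) For multi-linear kernels, $\mathsf P_\otimes(W)\le r^M+r^{M-1}\Delta$. For generic $W$,*
$$\mathsf P_\otimes(W)\ \ge\ \Big(r^{M-1}-\tfrac12(M-1)(r-1)\Big)\Delta .$$

*(c) For sums of multi-linear kernels, with $J$ ranging over the subsets of $\{2,\dots,M\}$,*
$$T_1\max_J r_J\ \le\ \mathsf P_\Sigma(W)\ \le\ \Big(\sum_J r_J+o(1)\Big)\Delta .$$
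*Here $o(1)\to0$ as $T_1\to\infty$ with $M$ and $r$ fixed, uniformly in $W$.*

*(d) For every $\eta>0$ there is $c=c(M,\eta)$ such that, if $r\ge2$ and $T_1\ge r^c$, then*
$$\mathsf P_\Sigma(W)\le c\,T_1r^{M/2+\eta}.$$

*In each class, one rule attains the upper bounds for all $W$.*

The two sides of (c) differ asymptotically by a factor of at most $M2^{M-1}$. For generic $W$ we have $\max_Jr_J=r^{\lfloor M/2\rfloor}$. Part (d) shows that, for even $M$, this exponent is already approached in polynomial dimension.

*Proof outline.* Validity forces $S$ to act asymptotically as the identity on $E(W)$. For a multi-linear kernel, the space on which this happens is spanned by a staircase of product eigenvectors. A generic $L_m$ has dimension $r$, but a staircase containing it needs almost $r^{M-1}$ cells. For sums of kernels, a partial trace inequality gives the lower bound instead.

The upper bound in (b) uses the kernel
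$$K=\varepsilon^{1/2}\bigotimes_{m=1}^M\big(P_m+\varepsilon P_m^\perp\big), \tag{4}$$
where $P_m$ projects onto a preliminary estimate of $U_m$.

For (c) and (d), we place $E(W)$ in the span of few rank-one tensors. Treating the feature directions one at a time would cost the CP rank of the core per direction, which is generically of order $r^{M-1}$. Polynomial interpolation treats many directions together and lowers this cost to $\sum_Jr_J$. Complete proofs are in Appendices A.1–A.4.

The lower bounds do not depend on the large-sample limit, on knowing the noise level, or on centering at the posterior mean. Let $\|W\|_{\rm op}$ be the largest inner product of $W$ with a unit rank-one tensor.

**Theorem 2.3.** *Fix $\varepsilon>0$ and $W\in\mathcal M$. Let a rule choose $K$, $s$ and the centers of the intervals arbitrarily from the data. Suppose every interval has coverage at least $0.9$ at every $W'\in\overline{\mathcal M}$ with $\|W'-W\|_F\le\varepsilon$. Then*
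$$\mathbb E_W\operatorname{tr}C\ \ge\ \frac{\varepsilon^2T_1}{40}\times
\begin{cases}\|W\|_F^2/\|W\|_{\rm op}^2&\text{for }\mathcal K_\otimes,\\[2pt]
\max_J\|W\|_F^2/\|W_{(J)}\|_2^2&\text{for }\mathcal K_\Sigma.\end{cases}$$
*For every $M$ and $r$, some $W\in\mathcal M$ makes these ratios at least $r^{M-1}/(9M^2)$ and $r^{\lfloor M/2\rfloor}/36$, respectively.*

The proof is in Appendix A.5. It also covers unbalanced designs and task-specific noise variances, at the cost of a condition number.

### 2.5 Relation to Other Methods

For $M=2$, the MLGP is the multi-task model of Bonilla, Chai and Williams (2007), whose learning curves were studied by Ashton and Sollich (2012). Parts (a) and (b) of Theorem 2.2 then give equal prices, as they also do for $r=1$. The loss is therefore specific to higher-order tensors of rank above one. The class $\mathcal K_\Sigma$ is the multi-way version of the sum-of-separable kernels reviewed by Álvarez, Rosasco and Lawrence (2012).

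The statistical steps adapt the limiting Bayes argument of Blyth (1951), the two-point bound on interval length (Low, 1997), and data splitting by added noise (Rasines and Young, 2023). Up to normalization, members of $\mathcal K_\Sigma$ are separable quantum states. Lemma A.2 combines the reduction criterion of Horodecki and Horodecki (1999) with the majorization theorem of Nielsen and Kempe (2001).

The construction in Lemma A.3 draws on two ideas from algebraic geometry. Bernardi and Ranestad (2013) bound cactus rank by the dimension of a space of partial derivatives. Alexander and Hirschowitz (2000) show that derivative conditions at general points have maximal rank in large degree. Related savings from treating many instances together occur in rectangular matrix multiplication (Lotti and Romani, 1983) and in tensor products (Christandl, Jensen and Zuiddam, 2018). We prove the versions that we need.

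## 3 Examples

### 3.1 Generic Cores

Take $r=10$, fix the task dimensions, and let $T_1\to\infty$. Theorem 2.2 gives the following limiting ranges for $\mathsf P(W)/T_1$.

| Order $M$ | Unrestricted | Sum of multi-linear kernels | MLGP |
|---|---|---|---|
| 2 | 10 | 10 | 10 |
| 3 | 10 | 10 to 31 | 91 to 100 |
| 4 | 10 | 100 to 341 | 986 to 1,000 |
| 5 | 10 | 100 to 1,051 | 9,982 to 10,000 |

At order three, sums are asymptotically within a factor $3+1/r$ of the unrestricted optimum. They beat every single multi-linear kernel once $r\ge5$.

### 3.2 A Super-diagonal Core

The loss can occur even when only individual entries need coverage. Let $W=\sum_{i\le r}e_i^{\otimes M}$. Suppose an MLGP rule with $s=\varepsilon$ satisfies (3) only for coordinate tensors $a$. Appendix A.2 shows that
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\,\mathbb E_W\operatorname{tr}C\ \ge\ T_1\Big(\frac r{M-1}\Big)^{M-1}. \tag{5}$$
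Here $E(W)$ is spanned by coordinate tensors. By Appendix A.4, sums of kernels therefore attain the unrestricted price $r^M+r\Delta$ exactly.

## 4 Discussion and Conclusion

In the balanced model, a multi-linear Gaussian process can give asymptotically valid intervals for tensor regression. For generic tensors in large dimension, it must pay a variance factor of about $r^{M-2}$. Sums of such kernels reduce the exponent to $\lfloor M/2\rfloor-1$ and no further.

Some questions remain. Our constants for sums do not match, and the proof of Theorem 2.2(c) needs a dimension exponential in $r$ before its error term is small. Part (d) reduces this to a polynomial, but it nearly matches the lower bound only for even $M$. We make no claim that the rules are computationally efficient. Finally, the lower bounds concern a Gaussian posterior with a fitted kernel. They do not apply to the non-Gaussian posterior obtained by integrating over kernels.

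## References

- J. Alexander and A. Hirschowitz. An asymptotic vanishing theorem for generic unions of multiple points. *Invent. Math.*, 2000.
- M. Álvarez, L. Rosasco and N. Lawrence. Kernels for vector-valued functions: a review. *Found. Trends Mach. Learn.*, 2012.
- S. Ashton and P. Sollich. Learning curves for multi-task Gaussian process regression. *NIPS*, 2012.
- A. Bernardi and K. Ranestad. On the cactus rank of cubic forms. *J. Symbolic Comput.*, 2013.
- C. Blyth. On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, 1951.
- E. Bonilla, K. Chai and C. Williams. Multi-task Gaussian process prediction. *NIPS*, 2007.
- M. Christandl, A. Jensen and J. Zuiddam. Tensor rank is not multiplicative under the tensor product. *Linear Algebra Appl.*, 2018.
- A. Hadji and B. Szabó. Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? *SIAM/ASA J. Uncertain. Quantif.*, 2021.
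- M. Horodecki and P. Horodecki. Reduction criterion of separability and limits for a class of distillation protocols. *Phys. Rev. A*, 1999.
- O. Koch and C. Lubich. Dynamical tensor approximation. *SIAM J. Matrix Anal. Appl.*, 2010.
- G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.*, 1983.
- M. Low. On nonparametric confidence intervals. *Ann. Statist.*, 1997.
- M. Nielsen and J. Kempe. Separable states are more disordered globally than locally. *Phys. Rev. Lett.*, 2001.
- D. Rasines and G. Young. Splitting strategies for post-selection inference. *Biometrika*, 2023.
- A. Saiapin and K. Batselier. Laplace approximation for Bayesian tensor network kernel machines. arXiv:2604.26673, 2026.
- B. Szabó, A. van der Vaart and J. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.*, 2015.
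- D. Xia, A. Zhang and Y. Zhou. Inference for low-rank tensors—no need to debias. *Ann. Statist.*, 2022.
- R. Yu, G. Li and Y. Liu. Tensor regression meets Gaussian processes. arXiv:1710.11345, 2017.

## A Supplementary: Proofs

### A.1 Two Lemmas on Smoothers

**Lemma A.1.** *Let $W\in\mathcal M$, and let $\mathcal A$ be a finite set of unit vectors in $E_0\cup\dots\cup E_M$. Suppose a rule with $s=\varepsilon$ satisfies (3) for every $a\in\mathcal A$. Then some sequence of smoothers produced by the rule has a limit $S_\infty$ with*
$$S_\infty a=a\quad(a\in\mathcal A),\qquad \operatorname{tr}S_\infty\le\liminf_{\varepsilon\to0}\mathbb E_W\operatorname{tr}S.$$

*Proof.* Fix $a\in\mathcal A$ and $v>0$. Draw $\theta\sim N(0,v)$ and let the parameter be $W+\varepsilon\theta a$. Write $\overline{\mathbb E}$ for expectation under this mixture.

The parameter lies in $\overline{\mathcal M}$. Small perturbations cannot lower ranks, so with probability tending to one it lies in a fixed compact subset of $\mathcal M$. The average coverage is therefore at least $g(z)-o(1)$.

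Put $h=z\sqrt{a^\top Sa}\le z$. Given the data and the rule's randomization, $\theta$ is normal with variance $v/(1+v)$. Since $g'\le0.8$, the conditional coverage is at most
$$g\big(h\sqrt{1+1/v}\big)\le g(h)+1/v.$$
Hence $\overline{\mathbb E}[g(z)-g(h)]\le1/v+o(1)$.

The integrand is nonnegative. The density of $Y$ under $W$ is at most $\sqrt{1+v}$ times its mixture density. Thus
$$\limsup_{\varepsilon\to0}\mathbb E_W[g(z)-g(h)]\le\sqrt{1+v}/v.$$
Letting $v\to\infty$ shows that $a^\top Sa\to1$ in probability. Consequently the bounded variable $\delta=\sum_{a\in\mathcal A}(1-a^\top Sa)$ satisfies $\mathbb E_W\delta\to0$.

Put $\lambda=(\mathbb E_W\delta+\varepsilon)^{-1/2}$. For each $\varepsilon$, some realization satisfies
$$\operatorname{tr}S+\lambda\delta\le\mathbb E_W\operatorname{tr}S+\lambda\,\mathbb E_W\delta.$$
The right side is bounded, its last term tends to zero, and $\lambda\to\infty$. So $\delta\to0$ along these realizations. Take a sequence attaining the liminf and then a convergent subsequence. Its limit has the required trace and satisfies $a^\top S_\infty a=1$. Since $S_\infty\preceq I$, this gives $S_\infty a=a$. ∎

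**Lemma A.2.** *Split the modes into two groups. If $S$ is the smoother of $K\in\mathcal K_\Sigma$ at any noise level, there is a matrix $S'$ on the first group with*
$$0\preceq S'\preceq I,\qquad S\preceq S'\otimes I,\qquad\operatorname{tr}S'\le\operatorname{tr}S.$$

*Proof.* Write $K=\sum_j b_jb_j^\top\otimes a_ja_j^\top$ with $\|a_j\|=1$. Put
$$K'=\sum_jb_jb_j^\top,\qquad f(x)=\frac{x}{x+s^2},\qquad S'=f(K').$$
We have $K\preceq K'\otimes I$, and $f$ is operator monotone. Hence $S\preceq S'\otimes I$.

Let $G_a$ and $G_b$ be the Gram matrices of the two families. The nonzero eigenvalues of $K'$ are those of $G_b$. The nonzero eigenvalues of $K$ are those of the entrywise product $G_a\circ G_b$.

Take orthonormal eigenpairs $(\beta_l,v_l)$ of $G_b$ and $(\gamma_i,u_i)$ of $G_a\circ G_b$. Then
$$\gamma_i=\sum_lQ_{il}\beta_l,\qquad Q_{il}=u_i^\top(G_a\circ v_lv_l^\top)u_i\ge0.$$
Since $G_a$ has unit diagonal, every row and column of $Q$ sums to one. Concavity gives $\sum_if(\gamma_i)\ge\sum_lf(\beta_l)$. As $f(0)=0$, this is the trace inequality. ∎

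### A.2 Lower Bounds in Theorem 2.2

Choose an orthonormal basis of $E(W)$ adapted to (2) and apply Lemma A.1. The limit $S_\infty$ fixes $E(W)$ pointwise. It suffices to bound its trace from below.

**Part (a).** We have $\operatorname{tr}S_\infty\ge\dim E(W)$.

**Part (c).** Apply Lemma A.2 along the sequence, with first group $\{1\}\cup J$, and pass to a limit $S'$. Since $S_\infty\preceq S'\otimes I\preceq I$, the matrix $S'\otimes I$ fixes $E_1$. So $S'$ fixes every contraction of an element of $E_1$ along the second group. These contractions span $\mathbb R^{T_1}\otimes\operatorname{col}(W_{(J)})$. Therefore
$$\operatorname{tr}S_\infty\ge\operatorname{tr}S'\ge T_1r_J.$$

**Part (b).** Order the eigenvectors of each kernel factor by decreasing eigenvalue. Along a subsequence they converge to orthonormal bases $u^m_1,\dots,u^m_{T_m}$. The matrix $S_\infty$ is diagonal in the product basis, with entries nonincreasing in each index.

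Let $D$ be the set of index tuples at which the entry is one. It is a *down-set*: decreasing any coordinate keeps a tuple in $D$. Let $V_D$ be the span of the corresponding basis tensors. Then
$$E(W)\subset V_D,\qquad\operatorname{tr}S_\infty\ge|D|.$$

Consider mode 1. Since $u^1_{T_1}\otimes L_1\subset V_D$, we have $L_1\subset V_{D'}$, where $D'=\{i:(T_1,i)\in D\}$.

Define the *level* of a nonzero vector in mode $l$ as the largest $k$ for which its $u^l_k$-coordinate is nonzero. For $l\ge2$, intersect $U_l$ with the successive spans of $u^l_1,\dots,u^l_k$. This gives an orthonormal basis $v^l_1,\dots,v^l_r$ of $U_l$ with levels $k_l(1)<\dots<k_l(r)$.

Replacing each $u^l_{k_l(j)}$ by $v^l_j$ is a triangular change of basis. It preserves $V_{D'}$, because $D'$ is a down-set. We also have $L_1\subset\bigotimes_{l\ge2}U_l$. Hence, in the basis $\bigotimes_lv^l_{j_l}$, the space $L_1$ is supported on
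$$D_1=\big\{j\in[r]^{M-1}:(k_l(j_l))_{l\ge2}\in D'\big\}.$$
Since $k_l(j)\ge j$, we have $[T_1]\times D_1\subset D$.

Consider the cores whose $r$ mode-1 slices are supported on a given set $D_1$ in some orthonormal product basis. They form a smooth image of $O(r)^{M-1}\times\mathbb R^{r|D_1|}$. This image is null unless
$$\tfrac12(M-1)r(r-1)+r|D_1|\ge r^M.$$
There are finitely many possible sets $D_1$. For generic $W$, therefore,
$$|D_1|\ge r^{M-1}-\tfrac12(M-1)(r-1).$$

The same argument gives a set $D_m\subset[r]^{M-1}$ for every mode. The sets $\{i:i_m>r,\ i_{-m}\in D_m\}$ are disjoint subsets of $D$. Adding their sizes proves the bound.

**Inequality (5).** Apply Lemma A.1 only to the coordinate tensors $e_p\otimes e_i^{\otimes(M-1)}\in E_1$, with $p\le T_1$ and $i\le r$. Construct $D$ as above, so that these tensors lie in $V_D$. A rank-one tensor has a nonzero coordinate at its tuple of levels. That tuple therefore belongs to $D$.

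In any mode, at most $k$ of the vectors $e_i$ have level at most $k$. Take $k=\lceil r/(M-1)\rceil-1$, so that $(M-1)k<r$. Some $i\le r$ then has level above $k$ in all of the modes $2,\dots,M$. Some $e_p$ has level $T_1$ in mode 1. Hence $|D|\ge T_1(k+1)^{M-1}$. ∎

### A.3 Spanning by Rank-One Tensors

Identify a tensor in $(\mathbb R^b)^{\otimes q}$ with a multilinear polynomial in $d=qb$ variables. Let $\mathcal P_p$ be the space of polynomials of degree at most $p$ in these variables. Its dimension is $N_p=\binom{p+d}{d}$.

**Lemma A.3.** *Let $L\subset(\mathbb R^b)^{\otimes q}$ be a nonzero subspace. Let $\mathcal D$ be the span of its partial derivatives of all orders, including order zero, and put $w=\dim\mathcal D$. For all integers $T,p\ge0$, the space $\mathbb R^T\otimes L$ lies in the span of at most*
$$wT\,\frac{N_{p+2q}}{N_p}+N_{p+2q}$$
*rank-one tensors.*

*Proof.* Put $k=\lceil N_p/w\rceil$. We show that $N_{p+2q}$ rank-one tensors suffice for $\mathbb R^k\otimes L$. Splitting $\mathbb R^T$ into $\lceil T/k\rceil$ blocks then proves the lemma.

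*Step 1: independent derivative conditions.* We find points $\xi_1,\dots,\xi_k$ for which the map
$$\mathcal P_{p+q}\to(\mathcal D^*)^k,\qquad y\mapsto\big(\phi\mapsto(\phi(\partial)y)(\xi_j)\big)_{j\le k}$$
is onto.

Suppose $j<k$ points have been chosen, and let $H$ be the kernel of their map. It has codimension $jw<N_p$. It suffices to find one more point at which $H$ maps onto $\mathcal D^*$.

Assume there is none. Form the polynomial matrix $(\phi_i(\partial)y_l)$ from bases of $\mathcal D$ and $H$. Its rows are dependent at every point, so they are dependent over the field of rational functions. Clearing denominators gives a nonzero differential operator
$$A=\sum_i c_i(x)\phi_i(\partial)$$
that has polynomial coefficients, has order $t\le q$, and annihilates $H$. The rank of $A$ on $\mathcal P_{p+q}$ is therefore less than $N_p$.

Translate the origin to a point where the order-$t$ part of $A$ does not vanish. Let $A_0$ be that part with its coefficients frozen at the origin. The operator $A_0$ maps homogeneous polynomials of degree $i+t$ onto those of degree $i$. Indeed, under the inner product $(f(\partial)h)(0)$, its adjoint is multiplication by a nonzero polynomial, which is injective.

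For homogeneous $y$ of degree $i+t$, the polynomial $Ay$ equals $A_0y$ plus terms of degree above $i$. Solving successively in degrees $0,\dots,p$ shows that truncation maps $A\mathcal P_{p+q}$ onto $\mathcal P_p$. Thus $A$ has rank at least $N_p$, a contradiction.

*Step 2: separating the copies.* By Step 1, there are $y_1,\dots,y_k\in\mathcal P_{p+q}$ with
$$(\phi(\partial)y_i)(\xi_j)=\delta_{ij}\,\phi(0)\qquad(\phi\in\mathcal D).$$
For $\ell\in L$ and $h\in(\mathbb R^b)^{\otimes q}$, the Leibniz rule gives
$$\ell(\partial)(y_ih)=\sum_\alpha\frac1{\alpha!}\big((\partial^\alpha\ell)(\partial)y_i\big)\,\partial^\alpha h.$$
Each $\partial^\alpha\ell$ lies in $\mathcal D$, and $\ell(\partial)h$ is the constant $\langle\ell,h\rangle$. Evaluating at $\xi_j$ therefore gives
$$\big(\ell(\partial)(y_ih)\big)(\xi_j)=\delta_{ij}\sum_\alpha\frac{\partial^\alpha\ell(0)}{\alpha!}\,\partial^\alpha h(\xi_j)=\delta_{ij}\langle\ell,h\rangle. \tag{6}$$

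*Step 3: interpolation.* Choose $N_{p+2q}$ points $\zeta=(\zeta^1,\dots,\zeta^q)\in(\mathbb R^b)^q$ whose evaluations form a basis of $\mathcal P_{p+2q}^*$. For each $j$ and $\ell$, there are coefficients $c_\zeta$ such that
$$(\ell(\partial)f)(\xi_j)=\sum_\zeta c_\zeta f(\zeta)\qquad(f\in\mathcal P_{p+2q}).$$
Substitute $f=y_ih$ and use (6). Since $i$ and $h$ are arbitrary,
$$e_j\otimes\ell=\sum_\zeta c_\zeta\,\big(y_1(\zeta),\dots,y_k(\zeta)\big)\otimes\zeta^1\otimes\cdots\otimes\zeta^q.$$
The rank-one tensors on the right do not depend on $j$ or $\ell$. ∎

Let $\nu(W)$ be the least dimension of a space that contains $E(W)$ and is spanned by rank-one tensors. We bound it in two ways.

**Fixed rank.** Apply the lemma to each $U_m^\perp\otimes L_m$, with $q=M-1$ and $b=r$. The derivatives that leave exactly the modes in $J$ undifferentiated span $\operatorname{col}(W_{(J)})$. Thus $w=\sum_{J\not\ni m}r_J$. This number does not depend on $m$, because complementary unfoldings have equal ranks. By (2),
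$$\nu(W)\le r^M+w\Delta\,\frac{N_{p+2q}}{N_p}+MN_{p+2q}. \tag{7}$$
Let $\Delta\to\infty$ and then $p\to\infty$. Since $N_{p+2q}/N_p\to1$, we obtain $\nu(W)\le(w+o(1))\Delta$.

**Polynomial dimension.** Fix an integer $b\ge2$ with $3M/\log_2b\le\eta$, and put $e=\lceil\log_br\rceil$. Embed each $U_l$ in $(\mathbb R^b)^{\otimes e}$. Apply the lemma with $q=(M-1)e$ and $p=d=qb$. Regrouping the factors and projecting back onto the spaces $U_l$ keeps each tensor of rank at most one.

The space $\mathcal D$ now has $2^q$ pieces, according to which factors remain undifferentiated. A piece with $i$ remaining factors has dimension at most
$$\min(b^i,rb^{q-i})\le\sqrt{rb^q}\le(br)^{M/2}.$$
Also $N_{p+2q}/N_p\le4^q$ and $N_{p+2q}\le4^{q(b+1)}$. As in (7),
$$\nu(W)\le r^M+8^q(br)^{M/2}\Delta+M4^{q(b+1)}.$$
We have $8^q\le8^Mr^\eta$ and $\Delta\le MT_1$. For $r\ge2$, the first and last terms together are at most $r^c$ for some $c=c(M,\eta)$. After enlarging $c$, we obtain $\nu(W)\le cT_1r^{M/2+\eta}$ whenever $T_1\ge r^c$.

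### A.4 Upper Bounds in Theorem 2.2

We construct valid rules that attain (a), (b), and $\mathsf P_\Sigma(W)\le\nu(W)$. With Appendix A.3, the last bound gives (c) and (d).

**The preliminary estimate.** Fix an enumerated countable subset of $\mathcal M$ that is dense in each level set of $\nu$. Put $\rho=\varepsilon^{2/3}$ and
$$Y'=Y+\varepsilon^{3/4}Z',$$
where $Z'$ is independent standard Gaussian noise. Among the listed points within distance $\rho$ of $Y'$, let $V$ be the first that minimizes $\nu$. If there is none, take the first listed point.

The event $\|Y'-W\|_F\le\rho/2$ has probability tending to one, uniformly in $W$. On this event,
$$\|V-W\|_F\le2\rho,\qquad\nu(V)\le\nu(W).$$
We work on this event. Its complement contributes $o(1)$ to the coverage and to $\mathbb E\operatorname{tr}S$, since $S\preceq I$.

Fix a compact $B\subset\mathcal M$. Let $\lambda>0$ be a lower bound for the nonzero singular values of every $W_{(m)}$ with $W\in B$. Let $P_m$ and $Q_m$ project onto $U_m(V)$ and $L_m(V)$.

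Since $P_m^\perp V_{(m)}=0$, we have $\|P_m^\perp W_{(m)}W_{(m)}^+\|_2\le2\rho/\lambda$. Let $W^J$ be the component of $W$ obtained by applying $P_m^\perp$ for $m\in J$ and $P_m$ for $m\notin J$. As $W_{(m)}W_{(m)}^+$ fixes $W$ in mode $m$,
$$\|W^J\|_F=O(\rho^{|J|}). \tag{8}$$
Moreover,
$$P_m^\perp W_{(m)}Q_m^\perp=P_m^\perp(W-V)_{(m)}\,W_{(m)}^+\,(W-V)_{(m)}Q_m^\perp=O(\rho^2).$$
Combining this with (8) for $|J|\ge2$ gives
$$\operatorname{dist}\big(W,E(V)\big)=O(\rho^2). \tag{9}$$
These estimates are uniform on $B$.

**A condition for validity.** Suppose $K\succ0$ depends on the data only through $V$. Suppose also that, uniformly on $B$,
$$\beta^2:=\|S^{-1/2}(I-S)W\|^2=o(\varepsilon^2). \tag{10}$$
We claim that the rule is valid.

Gaussian conditioning gives $Z=\tau G+\sqrt{1-\tau^2}\,Z''$. Here $G$ is $Y'-W$ standardized, $Z''$ is standard Gaussian and independent of $G$, and
$$\tau=\varepsilon/\sqrt{\varepsilon^2+\varepsilon^{3/2}}\to0.$$
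Use $SY-W=\varepsilon SZ-(I-S)W$, the bound $\|Sa\|^2\le a^\top Sa$, and Cauchy–Schwarz. For $a\ne0$ these give
$$\frac{|\langle a,SY-W\rangle|}{\varepsilon\sqrt{a^\top Sa}}\le\frac{|\langle Sa,Z''\rangle|}{\|Sa\|}+\tau\|G\|+\frac\beta\varepsilon.$$
The first term is the absolute value of a standard normal variable, because $S$ is independent of $Z''$. The other terms tend to zero in probability, uniformly on $B$. This proves (3).

To check (10), note that an eigenvalue $\varepsilon^2u$ of $K$ gives the eigenvalue $u/(1+u)$ of $S$. The corresponding squared component of $W$ enters $\beta^2$ with weight $1/(u(1+u))$.

**One multi-linear kernel.** Use (4). On component $J$ we have $u=\varepsilon^{|J|-3/2}$. By (8), the contributions to $\beta^2$ are:

- $O(\varepsilon^3)$ for $|J|=0$;
- $O(\varepsilon^{7/3})$ for $|J|=1$;
- $O(\varepsilon^{|J|/3+3/2})=O(\varepsilon^{13/6})$ for $|J|\ge2$.

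So (10) holds. The eigenvalues of $S$ tend to one for $|J|\le1$ and to zero otherwise. Hence $\operatorname{tr}S\to r^M+r^{M-1}\Delta$.

**Unrestricted kernels and sums.** For $\mathcal K_{\rm all}$, let $F=E(V)$ and let $K_0$ be the projection onto $F$.

For $\mathcal K_\Sigma$, let $F\supset E(V)$ have a basis of $\nu(V)$ rank-one tensors $\psi_j$. Let $K_0$ be a multiple of $\sum_j\psi_j\psi_j^\top$ whose nonzero eigenvalues are all at least one.

In both cases take $K=K_0+\varepsilon^{5/2}I$, which belongs to the required class. Then $u\ge\varepsilon^{-2}$ on $F$ and $u=\varepsilon^{1/2}$ on $F^\perp$. By (9),
$$\beta^2=O(\varepsilon^4)+O(\rho^4\varepsilon^{-1/2})=O(\varepsilon^{13/6}).$$
The rule is therefore valid, and $\operatorname{tr}S\le\dim F+o(1)$. ∎

### A.5 Proof of Theorem 2.3

**Width in one direction.** Let $a\in E_1$ be a unit vector. The laws of $Y$ under $W$ and $W+\varepsilon a\in\overline{\mathcal M}$ have total variation distance $g(1/2)<0.39$. Under $W$, the interval for $a$ therefore contains both $\langle a,W\rangle$ and $\langle a,W\rangle+\varepsilon$ with probability at least $0.8-0.39>0.4$.

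On that event, $a^\top Ca\ge\varepsilon^2/(4z^2)\ge\varepsilon^2/16$. Thus $\mathbb E_W\,a^\top Ca\ge\varepsilon^2/40$.

The positive semidefinite matrix
$$\Omega=I_{T_1}\otimes W_{(1)}^\top W_{(1)}\big/\|W\|_F^2$$
has range $E_1$ and trace $T_1$. Expanding it in eigenvectors gives
$$\mathbb E_W\operatorname{tr}(C\Omega)\ge\varepsilon^2T_1/40. \tag{11}$$

**The two classes.** For $K\in\mathcal K_\otimes$, the matrix $C$ has an orthonormal eigenbasis of rank-one tensors $\psi$. Each satisfies $\psi^\top\Omega\psi\le\|W\|_{\rm op}^2/\|W\|_F^2$. Hence
$$\operatorname{tr}(C\Omega)\le\operatorname{tr}C\cdot\|W\|_{\rm op}^2/\|W\|_F^2 .$$

For $K\in\mathcal K_\Sigma$, apply Lemma A.2 with first group $\{1\}\cup J$. The partial trace of $\Omega$ over the second group is $I\otimes W_{(J)}W_{(J)}^\top/\|W\|_F^2$. Hence
$$\operatorname{tr}(C\Omega)\le s^2\operatorname{tr}S'\cdot\frac{\|W_{(J)}\|_2^2}{\|W\|_F^2}\le\operatorname{tr}C\cdot\frac{\|W_{(J)}\|_2^2}{\|W\|_F^2}.$$
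Combining these inequalities with (11) proves both bounds.

**A suitable core.** Let $G$ be a standard Gaussian core, and take $|J|=\lfloor M/2\rfloor$. Unit vectors satisfy
$$\Big\|\bigotimes_mx_m-\bigotimes_my_m\Big\|^2\le\sum_m\|x_m-y_m\|^2,$$
because $1-\prod_m c_m\le\sum_m(1-c_m)$ for $c_m\in[-1,1]$. The Sudakov–Fernique inequality then gives
$$\mathbb E\|G\|_{\rm op}\le M\sqrt r,\qquad \mathbb E\|G_{(J)}\|_2\le2r^{\lceil M/2\rceil/2}.$$
Comparison with the entrywise $\ell_1$ norm gives $\mathbb E\|G\|_F\ge\sqrt{2/\pi}\,r^{M/2}$. Since $3\sqrt{2/\pi}>2$, with positive probability
$$\frac{\|G\|_{\rm op}}{M\sqrt r}+\frac{\|G_{(J)}\|_2}{2r^{\lceil M/2\rceil/2}}<\frac{3\|G\|_F}{r^{M/2}}.$$
The core has full Tucker rank almost surely. Any such core, with any orthonormal factors, gives the two stated ratios. ∎

**Other designs.** Consider a fixed design with Gaussian noise whose Fisher information is at most $\varepsilon^{-2}I$. Suppose the working information matrix $H$, formed with any task-specific noise variances, has condition number at most $\kappa$. The posterior covariance is
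$$C=K^{1/2}\big(I+K^{1/2}HK^{1/2}\big)^{-1}K^{1/2}.$$
Let $C_s$ be the balanced posterior covariance with $s^{-2}=\|H\|_2$. Then $C_s\preceq C\preceq\kappa C_s$, and (11) is unchanged. Theorem 2.3 therefore holds with $40\kappa$ in place of $40$.
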